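\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\T}{^{\intercal}}
\newcommand{\adaact}{\textsc{AdaAct}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Activation Variance Adaptation as Implicit Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

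\begin{document}
\maketitle

\begin{abstract}
The optimizer \adaact{} divides the gradient of each weight by the root mean square of the activation that the weight reads. This rule never compares one neuron with another. We show that, together with its weight decay, it nevertheless makes their variances exactly equal. Consider full-batch training with a small step size. For almost every initialization, if the run converges, then in a linear network of any depth and width with $K$ outputs, all but at most $K-1$ neurons of each hidden layer end with the same variance, and the exceptions have smaller variance. This holds for every dataset and smooth loss, and $K-1$ is optimal. It follows from a theorem on redundant neurons that also covers linear layers inside nonlinear networks and ReLU neurons with a common firing pattern. For two-layer linear networks with whitened inputs and a convex analytic loss, we prove that the run does converge, that there are no exceptions, and that in wide layers the common variance is independent of the initialization. The effect is caused by the diagonal approximation in \adaact{}: it disappears when the full activation covariance is used.
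\end{abstract}

\section{Introduction}

Adaptive methods such as Adam~\cite{adam} set their learning rates from statistics of the gradient. Seung, Lee and Ko~\cite{adaact} proposed to use statistics of the activations instead. Their optimizer, \adaact{}, takes small steps on the weights leaving a neuron of high variance and large steps on those leaving a neuron of low variance. They observed that it lowers the average activation variance, and that it loses less accuracy than SGD when batch normalization~\cite{bn} is removed. Their analysis does not explain these observations, since it takes bounds on the variances as an assumption.

Batch normalization, before its learned rescaling, gives all neurons of a layer the same variance. In this work, we ask whether \adaact{} does this by itself. There is no evident reason that it should. The method changes neither the forward pass nor the loss, and it has no target variance. Its full-matrix relative FOOF~\cite{foof} leaves the variances of a wide linear layer pairwise distinct, unless they all vanish (Proposition~\ref{prop:rot}).

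We find that \adaact{} does equalize variances, exactly, wherever neurons are redundant. To see where this comes from, take a two-layer linear network $x\mapsto\sum_j u_j\ip{w_j,x}$ with one output. Let $g$ be the negative gradient of the loss with respect to the end-to-end linear map, and let $v_j$ be the variance of neuron $j$. At a fixed point, the preconditioned gradient cancels the weight decay:
\[
\lambda w_j=u_jD^{-1}g,\qquad \lambda u_j=\frac{\ip{g,w_j}}{\sqrt{v_j}+\epsilon},
\]
where $D$ depends only on the inputs. Every nonzero neuron therefore satisfies $\sqrt{v_j}+\epsilon=g\T D^{-1}g/\lambda^2$, and the right side does not depend on $j$. With several outputs the right side becomes a matrix, each of its eigenvalues is a possible variance level, and there are many fixed points with unequal variances. The problem is to decide which of them the algorithm can reach. The update is not the gradient of an objective, because the learning rates respond to the weights, so a loss landscape does not settle this.

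Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We prove that from almost every initialization, at the limit of a convergent run, every redundant neuron of a linear layer has the largest variance in that layer (Theorem~\ref{thm:main}). In a linear network with $K$ outputs this leaves at most $K-1$ exceptions per layer, whatever the depth, width, data and loss.
\item We prove that $K-1$ exceptions, with any prescribed distinct positive variances, occur from an open set of initializations (Theorem~\ref{thm:sharp}).
\item For two-layer linear networks with whitened inputs, we prove global convergence, rule out all exceptions, and compute the limit (Theorem~\ref{thm:white}).
\end{itemize}
The results concern the discrete full-batch algorithm, including its momentum, moving average, bias correction, damping and zero initial buffers.

\section{Related Work}

\paragraph{Equalization by Regularization.}
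The closest results concern dropout. Mianjy, Arora and Vidal~\cite{mav} proved that, for two-layer linear regression with whitened inputs, the product of incoming and outgoing weight norms is the same for all neurons at every global minimizer of the dropout objective. For autoencoders with tied weights they proved this at local minimizers too, by rotating two neurons into each other. We borrow that rotation in Appendix~\ref{app:white}. Mianjy and Arora~\cite{ma} extended equalization to deep linear networks, and found the global minimizers under a spectral gap condition that makes the optimal map have rank one. These results describe the landscape of an explicit regularizer under the squared loss. Ours describe the limits of an algorithm, and Theorem~\ref{thm:main} needs no optimality, tied weights, whitening or spectral gap. Flows designed to equalize the diagonal of a covariance matrix appear in isotropic hashing~\cite{kong}.

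\paragraph{Optimizers and the Neuron Basis.}
Kosson et al.~\cite{kosson} showed how weight decay balances the average rotation of different neurons in a stochastic steady state. He et al.~\cite{he} found empirically that diagonal preconditioners such as Adam promote outlier features, that is, neurons with unusually large activations, and that non-diagonal preconditioners reduce them. Singh~\cite{singh} classified optimizers by whether they commute with rotations of a hidden linear layer. \adaact{} does not, and we determine what its preferred basis does to the variances. It is a diagonal preconditioner that provably removes outliers from wide linear layers.

\paragraph{Convergence and Unstable Points.}
That gradient descent avoids strict saddles from almost every initial point is due to Lee et al.~\cite{lee}. The underlying stable manifold theorem does not apply directly here: the buffers start on a set of measure zero, the update depends on time, and the square root is singular at silent neurons. We adapt the classical invariant cone argument~\cite{shub} to these features. Our convergence proof uses a variant of the balancedness invariant of Du, Hu and Lee~\cite{du}, and the standard finite-length argument from the {\L}ojasiewicz inequality~\cite{absil,bdl}.

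\section{Preliminaries}

\subsection{Notations}
We write $\norm{\cdot}$ for the Euclidean or Frobenius norm, $\norm{\cdot}_{\rm op}$ for the operator norm and $\norm{\cdot}_*$ for the nuclear norm. A fully connected network computes
\[
z^{(\ell)}=\Theta^{(\ell)}\tilde a^{(\ell-1)},\qquad a^{(\ell)}=\phi(z^{(\ell)}),\qquad a^{(0)}=x,
\]
and outputs $z^{(L)}\in\R^K$. Here $\tilde a$ is $a$, with a constant $1$ appended if the layer has biases. The vector $\theta$ collects all weights, and $\cL(\theta)$ is the loss on training inputs $x_1,\dots,x_N$. A \emph{unit} is an input coordinate, a hidden neuron or an appended constant. For a unit $j$ we put
\[
v_j(\theta)=\frac1N\sum_{i=1}^Na_j(x_i)^2,\qquad \sigma_j=\sqrt{v_j},\qquad d_j=\sigma_j+\epsilon .
\]
As in~\cite{adaact}, we call the uncentered moment $v_j$ the \emph{variance}.

\subsection{Classes of Neurons}
A neuron is \emph{piecewise linear} if its activation function is the identity, a ReLU or a leaky ReLU. Its \emph{gate} $\gamma\in\R^N$ lists the slopes that backpropagation uses on the training inputs, with a fixed convention at zero. Thus $a_j(x_i)=\gamma_iz_j(x_i)$. Derivatives below are always taken with the gates held fixed.

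\begin{definition}
A \emph{class} is a maximal set of piecewise linear neurons in one hidden layer that have the same gate. A neuron is \emph{redundant} if, on the training set, its activation is a linear combination of those of the other neurons in its class. The zero combination is allowed.
\end{definition}

A linear hidden layer is a single class. Let $\cC$ be a class in layer $\ell$ with gate $\gamma$. For $j\in\cC$, let $w_j$ be the incoming weights (a row of $\Theta^{(\ell)}$) and $u_j$ the outgoing weights (a column of $\Theta^{(\ell+1)}$). By the chain rule,
\begin{equation}\label{eq:R}
\nabla_{w_j}\cL=-R\T u_j,\qquad \nabla_{u_j}\cL=-Rw_j,\qquad
R=-\sum_{i=1}^N\gamma_i\,\frac{\partial\cL}{\partial z^{(\ell+1)}(x_i)}\,\tilde a^{(\ell-1)}(x_i)\T .
\end{equation}
The matrix $R$ is shared by the whole class. We write $D$ for the diagonal matrix of the numbers $d_k$ over the units $k$ of layer $\ell-1$.

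\section{Algorithm}

Full-batch \adaact{}~\cite[Algorithm 1]{adaact} starts from $\theta_0$ and $M_0=V_0=0$, and iterates
\begin{equation}\label{eq:alg}
\begin{aligned}
M_{t+1}&=\beta_1M_t+(1-\beta_1)\nabla\cL(\theta_t), & \widehat M_{t+1}&=M_{t+1}/(1-\beta_1^{t+1}),\\
V_{t+1}&=\beta_2V_t+(1-\beta_2)v(\theta_t), & \widehat V_{t+1}&=V_{t+1}/(1-\beta_2^{t+1}),\\
\theta_{t+1}&=(1-\eta\lambda)\theta_t-\eta\,\widehat M_{t+1}\big/\big(\widehat V_{t+1}^{1/2}+\epsilon\big).
\end{aligned}
\end{equation}
When a vector indexed by weights is multiplied or divided by one indexed by units, each weight is paired with the unit that it reads.

\paragraph{Fixed Points.}
We say that a run \emph{settles} if $\theta_t$ converges and the gates are eventually constant. In a network without ReLU or leaky ReLU neurons, this just means that $\theta_t$ converges. The limit $\theta^*$, with the final gates, is then a zero of the drift
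\[
F(\theta)=-\nabla\cL(\theta)/d(\theta)-\lambda\theta .
\]
We call such a zero a \emph{fixed point}. The state $\zeta_t=(\theta_t,M_t,V_t)$ converges to $\zeta^*=(\theta^*,\nabla\cL(\theta^*),v(\theta^*))$.

\paragraph{Linearization.}
At a fixed point, put $\chi_j=1/(2\sigma_jd_j)$ if $\sigma_j>0$ and $\chi_j=0$ otherwise. Define the linear map $J:(\delta\theta,\delta M,\delta V)\mapsto(\delta\theta^+,\delta M^+,\delta V^+)$ by
\begin{equation}\label{eq:J}
\begin{gathered}
\delta M^+=\beta_1\delta M+(1-\beta_1)\nabla^2\cL\,\delta\theta,\qquad
\delta V^+=\beta_2\delta V+(1-\beta_2)v'(\theta^*)\delta\theta,\\
\delta\theta^+=(1-\eta\lambda)\delta\theta-\eta\,\delta M^+/d-\eta\lambda\,\theta^*\chi\,\delta V^+ .
\end{gathered}
\end{equation}
If no variance is zero, $J$ is the Jacobian of~\eqref{eq:alg} without bias correction. The fixed point is \emph{unstable} if $J$ has an eigenvalue of modulus greater than one.

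\section{Analysis of AdaAct}

We first describe the possible limits for general networks and data. We then give a setting in which convergence itself can be proved.

\subsection{Normalization Analysis}
We make two assumptions.
\begin{enumerate}[wide=1pt,noitemsep,label=\textbf{A\arabic*}.,ref={A\arabic*}]
\item\label{A1} Each hidden neuron is piecewise linear or has a $C^2$ activation function. The loss is a $C^2$ function of the outputs on the training set.
\item\label{A2} The hyperparameters are constant, with $\lambda>0$, $\epsilon>0$ and $\beta_1,\beta_2\in[0,1)$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Assume \ref{A1} and \ref{A2}, and let $\cB$ be a closed ball in parameter space. There is $\eta_0>0$ such that the following holds for every $\eta\in(0,\eta_0]$ and Lebesgue-almost every $\theta_0$. If the run stays in $\cB$ and settles, then at its limit every redundant neuron $j$ has the largest variance in its class, and
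\begin{equation}\label{eq:level}
\sqrt{v_j}+\epsilon=\max\big\{\epsilon,\ \lambda^{-2}\norm{RD^{-1/2}}_{\rm op}^2\big\}.
\end{equation}
\end{theorem}

See Appendix~\ref{app:main} for the proof. Its main step shows that a fixed point violating~\eqref{eq:level} is unstable for every step size. A linear dependence among quiet neurons is spare capacity with a high learning rate, and the signal carried by louder neurons grows in it. We detect this growth with a linear functional that annihilates both the change in $R$ and the feedback through the variances. This is why the rest of the network, the data and the loss play no role.

\begin{corollary}\label{cor:count}
At a limit as in Theorem~\ref{thm:main}, consider a class of $m$ neurons. Let $A=\frac1N\sum_ia(x_i)a(x_i)\T\in\R^{m\times m}$ be its activation covariance, and let $r$ be the rank of $A$.
\begin{enumerate}[noitemsep,label=(\roman*)]
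\item At most $\max\{r-1,0\}$ of the neurons have less than the largest variance.
\item If every nonzero eigenvalue of $A$ is at least $\tr(A)/m$, then all $m$ variances are equal.
\item If all later hidden layers are linear, then $r\le K$.
\end{enumerate}
In particular, in a linear network of any depth, all but at most $K-1$ neurons of each hidden layer have exactly the same variance.
\end{corollary}

See Appendix~\ref{app:cor} for the proof. It follows that in a layer of width $m\ge K$ of a linear network, the largest variance is at most $m/(m-K+1)$ times the mean variance.

\subsection{Convergence Analysis}
Theorem~\ref{thm:main} does not assert that a run converges. We prove this, and remove the exceptions, under a further assumption.
\begin{enumerate}[wide=1pt,noitemsep,label=\textbf{A\arabic*}.,ref={A\arabic*},start=3]
\item\label{A3} The network is $x\mapsto UWx$ with $W\in\R^{m\times n}$ and $U\in\R^{K\times m}$. The inputs satisfy $\frac1N\sum_ix_ix_i\T=I$. The loss is $\cL=h(UW)$, with $h$ convex, nonnegative and real analytic.
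\end{enumerate}
This covers the squared, logistic and cross-entropy losses with arbitrary labels.

\begin{theorem}\label{thm:white}
Assume \ref{A2} and \ref{A3}, and let $\cB_0$ be a ball of initial points. There is $\eta_0>0$ such that the following hold for every $\eta\in(0,\eta_0]$.
\begin{enumerate}[noitemsep,label=(\alph*)]
\item Every run starting in $\cB_0$ converges.
\item For almost every $\theta_0\in\cB_0$, all $m$ hidden variances converge to the same number $\bar v$.
\item If $m>\min\{n,K\}$, then for almost every $\theta_0\in\cB_0$ the limit $Z$ of $UW$ satisfies
\begin{equation}\label{eq:limit}
Z\in\argmin_{Z'}\Big\{h(Z')+\lambda\sqrt{(1+\epsilon)(\sqrt{\bar v}+\epsilon)}\,\norm{Z'}_*\Big\},\qquad
\norm{Z}_*=m\bar v\sqrt{\frac{1+\epsilon}{\sqrt{\bar v}+\epsilon}} .
\end{equation}
These conditions determine $\bar v$, which is therefore independent of $\theta_0$, $\eta$, $\beta_1$ and $\beta_2$.
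\end{enumerate}
\end{theorem}

See Appendix~\ref{app:white} for the proof. In case (c), $\bar v>0$ exactly when $\norm{\nabla h(0)}_{\rm op}>\lambda\sqrt{\epsilon(1+\epsilon)}$. The two-sided bound on variances that is assumed in~\cite{adaact} then holds for all large $t$. Setting $\epsilon=0$ in~\eqref{eq:limit} gives the optimality condition for
\[
h(Z)+\tfrac34\lambda m^{-1/3}\norm{Z}_*^{4/3}.
\]
The exponent $4/3$ lies between the exponent $1$ of ordinary weight decay and the exponent $2$ of dropout~\cite{mav}.

\section{Examples}

\subsection{Sharpness and Depth}
Without whitening, the exceptions allowed by Corollary~\ref{cor:count} do occur. Uncorrelated inputs of unequal scale are enough.

\begin{theorem}\label{thm:sharp}
Fix $\epsilon,\beta_1,\beta_2$ as in \ref{A2}, integers $m\ge K\ge2$, and numbers $0<\bar v_1<\dots<\bar v_K$. For every sufficiently small $\lambda>0$ there is a least squares problem with $K$ inputs and $K$ outputs that has the following property. For all sufficiently small $\eta$, from a nonempty open set of initializations of the two-layer linear network of width $m$, the run converges and its hidden variances tend to $(\bar v_1,\dots,\bar v_{K-1},\bar v_K,\dots,\bar v_K)$.
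\end{theorem}

The next example shows that the convergence hypothesis of Theorem~\ref{thm:main} is met, with a nonzero limit, at every depth.

\begin{proposition}\label{prop:deep}
Assume \ref{A2}. Let $L\ge2$, $m\ge1$, $\bar v>0$ and $\lambda\le m\bar v/(\sqrt{\bar v}+\epsilon)$. There is a scalar least squares problem such that, for all sufficiently small $\eta$, the linear network of depth $L$ and width $m$ converges from a nonempty open set of initializations to a point where every hidden variance is $\bar v$.
\end{proposition}

See Appendix~\ref{app:sharp} for both proofs.

\subsection{Full Covariance Preconditioning}
In~\cite{adaact} the covariance is replaced by its diagonal to save time and memory. The normalization depends on this choice. Gradient descent with momentum and weight decay, FOOF with isotropic damping, and~\eqref{eq:alg} with the full covariance in place of its diagonal all commute with the rotations $(W,U)\mapsto(OW,UO\T)$ of a linear hidden layer. A standard symmetry argument then gives the opposite conclusion.

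\begin{proposition}\label{prop:rot}
Suppose that an optimizer commutes with these rotations and that the law of the initialization is invariant under them. Then at every step, and at the limit if there is one, almost surely either $A$ is a multiple of the identity or the $m$ variances are pairwise distinct.
\end{proposition}
\begin{proof}
The matrix $A$ has the same law as $OAO\T$, where $O$ is independent and Haar distributed on the orthogonal group. For fixed nonscalar $A$ and $i\ne j$, the function $(OAO\T)_{ii}-(OAO\T)_{jj}$ is analytic in $O$ and does not vanish identically on either component of the group. Its zero set is therefore null.
\end{proof}

If $A$ has rank one, its top eigenvector is uniform on the sphere. The largest variance is then $(2+o(1))\log m$ times the mean, in probability as $m\to\infty$. For \adaact{}, Corollary~\ref{cor:count} makes this ratio exactly one.

\section{Conclusions}

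With decoupled weight decay, adapting learning rates to activation variances gives redundant neurons exactly equal variances. In linear networks with $K$ outputs at most $K-1$ neurons per layer escape, and they can only be quieter than the rest. This gives a precise sense in which \adaact{} does part of the work of a normalization layer.

The results have limits. They assume full batches and a small step size, with $\eta_0$ depending on $\epsilon$, and they give no rate. Global convergence is proved only under \ref{A3}. In a ReLU layer we need the gates to become constant, and we compare only neurons with identical gates. We make no claim about test error.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Throughout the appendices, $C$ and $c$ are positive constants that may change from line to line. They may depend on the network, data, loss, ball, $\lambda$, $\epsilon$, $\beta_1$ and $\beta_2$, but not on $\eta$ or $t$. The constants $C'$ and $c'$ may also depend on $\eta$ and on the fixed point under consideration.

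For a class $\cC$ at a fixed point, let $Q=\lambda^{-2}RD^{-1}R\T$, and let $d_*=\lambda^{-2}\norm{RD^{-1/2}}_{\rm op}^2$ be its largest eigenvalue. A \emph{level} is a maximal subset of $\cC$ on which $d_j$ is constant.

\begin{lemma}\label{lem:levels}
At a fixed point the following hold.
\begin{enumerate}[noitemsep,label=(\alph*)]
\item For $j\in\cC$ we have $Qu_j=d_ju_j$ and $d_j\le\max\{\epsilon,d_*\}$. If $u_j=0$, then $v_j=0$.
\item For $\xi\in\R^{\cC}$, the relations $\sum\xi_ju_j=0$, $\sum\xi_jw_j=0$, and $\sum\xi_ja_j=0$ on the training set are equivalent. If they hold for $\xi$, they hold for its restriction to each level.
\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{eq:R}, the equation $F=0$ gives
\begin{equation}\label{eq:fp}
\lambda Dw_j=R\T u_j,\qquad \lambda d_ju_j=Rw_j .
\end{equation}
Substituting the first identity into the second gives $Qu_j=d_ju_j$. If $u_j\ne0$, then $d_j\le d_*$. If $u_j=0$, then $w_j=0$ and $d_j=\epsilon$. This proves (a).

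By~\eqref{eq:fp}, $\sum\xi_ju_j=0$ implies $\sum\xi_jw_j=0$, which implies $\sum\xi_ja_j=0$. The last relation gives $R\sum\xi_jw_j=0$ by the formula for $R$, and hence $\sum\xi_jd_ju_j=0$. Different levels lie in orthogonal eigenspaces of $Q$. So $\sum\xi_ju_j$ vanishes on each level separately, which proves (b).
\end{proof}

\begin{lemma}\label{lem:unstable}
If a redundant neuron at a fixed point has $d_j<d_*$, then the fixed point is unstable for every $\eta>0$. Consequently, at a fixed point that is not unstable, every redundant neuron satisfies~\eqref{eq:level} and has the largest variance in its class.
\end{lemma}
\begin{proof}
Let $\bar d<d_*$ be the value of $d_j$ for this neuron. By Lemma~\ref{lem:levels}, there is $\xi\ne0$, supported on its level, with
\begin{equation}\label{eq:dep}
\sum_j\xi_ju_j=0,\qquad\sum_j\xi_jw_j=0 .
\end{equation}
Let $q$ be a unit eigenvector of $Q$ for $d_*$, and put $s=\lambda^{-1}D^{-1}R\T q$ and $\kappa=\sqrt{d_*/\bar d}>1$. Then
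\begin{equation}\label{eq:qs}
R\T q=\lambda Ds,\qquad Rs=\lambda\kappa^2\bar d\,q,\qquad \ip{q,u_j}=0\ \text{ whenever }\xi_j\ne0 .
\end{equation}
Define two linear functionals,
\[
X(\delta\theta)=\sum_j\xi_j\big(\ip{Ds,\delta w_j}+\kappa\bar d\ip{q,\delta u_j}\big),\qquad
Y(\delta M)=\sum_j\xi_j\big(\ip{s,\delta M_{w_j}}+\kappa\ip{q,\delta M_{u_j}}\big).
\]
Both are nonzero, and $X(\delta M/d)=Y(\delta M)$.

Differentiate~\eqref{eq:R}. The terms containing $\delta R$ drop out of $Y$ by~\eqref{eq:dep}, so~\eqref{eq:qs} gives
\[
Y(\nabla^2\cL\,\delta\theta)=-\sum_j\xi_j\big(\ip{Rs,\delta u_j}+\kappa\ip{R\T q,\delta w_j}\big)=-\lambda\kappa X(\delta\theta).
\]
Next consider the feedback term $\theta^*\chi\,\delta V^+$ in~\eqref{eq:J}. Its $w_j$ component is $\Gamma w_j$, for a diagonal matrix $\Gamma$ that is the same for all $j\in\cC$. Its $u_j$ component is a multiple of $u_j$. So $X$ annihilates this term, by~\eqref{eq:dep} and~\eqref{eq:qs}.

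Therefore $J$ induces the following map on the two-dimensional quotient with coordinates $(X,Y)$:
\[
Y^+=\beta_1Y-(1-\beta_1)\lambda\kappa X,\qquad X^+=(1-\eta\lambda)X-\eta Y^+ .
\]
Its characteristic polynomial is $(z-1+\eta\lambda)(z-\beta_1)-\eta\lambda\kappa(1-\beta_1)z$. At $z=1$ this equals $\eta\lambda(1-\beta_1)(1-\kappa)<0$. Hence it has a real root greater than one, and that root is an eigenvalue of $J$.

If the fixed point is not unstable, a redundant neuron thus has $d_j\ge\max\{\epsilon,d_*\}$. The last claim follows from Lemma~\ref{lem:levels}(a).
\end{proof}

It remains to show that unstable fixed points are almost never reached. Put $\rho=\max\{\frac12,\beta_1,\sqrt{\beta_2}\}$. The vectors $\widehat M_{t+1}$ and $\widehat V_{t+1}$ are convex combinations of the $\nabla\cL(\theta_{t-k})$ and of the $v(\theta_{t-k})$, with weights at most $\beta_1^k$ and $\beta_2^k$. Each $\sigma_j$ is Lipschitz on $\cB$, since it is the norm of a Lipschitz vector function. Each entry of $\widehat V_{t+1}^{1/2}$ is a weighted Euclidean norm of the past values of some $\sigma_j$. So for any two histories $(\theta_0,\dots,\theta_t)$ in $\cB$ that have the same gates at each time, the differences satisfy
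\begin{equation}\label{eq:memory}
\norm{\delta\widehat M_{t+1}}+\norm{\delta\widehat V_{t+1}}+\norm{\delta(\widehat V_{t+1}^{1/2})}\le CT_t,\qquad T_t=\sum_{k=0}^t\rho^k\norm{\delta\theta_{t-k}} .
\end{equation}
The constant is uniform because there are finitely many gate patterns.

\begin{lemma}\label{lem:two}
For small $\eta$, any two runs in $\cB$ with the same sequence of gates satisfy
\[
\norm{\delta\theta_{t+1}}\ge\sqrt\rho\,\norm{\delta\theta_t},\qquad
\norm{\delta M_t}+\norm{\delta V_t}+\norm{\delta(\widehat V_{t+1}^{1/2})}\le C\norm{\delta\theta_t}\qquad(t\ge0).
\]
\end{lemma}
\begin{proof}
The vector $\widehat M_{t+1}$ is bounded and the denominators are at least $\epsilon$. So~\eqref{eq:memory} gives $\norm{\delta\theta_{t+1}-\delta\theta_t}\le C\eta T_t$. If the first claim holds at all times before $t$, then $T_t\le\norm{\delta\theta_t}/(1-\sqrt\rho)$. It then holds at time $t$, provided that $C\eta\le(1-\sqrt\rho)^2$. The second claim follows from~\eqref{eq:memory} and $T_{t-1}\le T_t/\rho$.
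\end{proof}

\begin{lemma}\label{lem:avoid}
There is $\eta_0>0$ such that, for $\eta\le\eta_0$, the set of $\theta_0$ whose run stays in $\cB$ and settles at an unstable fixed point has measure zero.
\end{lemma}
\begin{proof}
Fix an unstable fixed point $\theta^*\in\cB$, together with its gates. Let $\mathcal U$ be a small open ball around $\zeta^*$, let $t_0$ be large, and fix a sequence of gates that agrees with those of $\theta^*$ from time $t_0$ on. Call a run \emph{trapped} if it stays in $\cB$, has this sequence of gates, and satisfies $\zeta_t\in\mathcal U$ for all $t\ge t_0$.

\emph{Linear approximation.} For any $\omega>0$, if $\mathcal U$ is small enough and $t_0$ is large enough, any two trapped runs satisfy
\begin{equation}\label{eq:approx}
\norm{\delta\zeta_{t+1}-J\delta\zeta_t}\le\omega\norm{\delta\zeta_t}\qquad(t\ge t_0).
\end{equation}
The bias corrections tend to one, so this follows from continuous differentiability for all coordinates except the weights reading a unit with $\sigma_j(\theta^*)=0$. For such a weight, the gradient vanishes at $\theta^*$, so $\widehat M_{t+1}$ is small. The difference between the two values of $\widehat M/(\widehat V^{1/2}+\epsilon)$ is then $(1+o(1))\,\delta M/\epsilon+o(1)\,\delta(\widehat V^{1/2})$. Lemma~\ref{lem:two} bounds the last term, and~\eqref{eq:approx} follows.

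\emph{An invariant cone.} Write $\delta\zeta=\delta\zeta^u+\delta\zeta^c$ according to the eigenvalues of $J$ of modulus greater than one and at most one. Choose norms on the two subspaces such that $J$ expands the first by at least $b_1$ and the second by at most $b_2$, where $b_1>b_2>1$. Fix $\nu\in(0,1)$. If $\omega$ is small enough, then~\eqref{eq:approx} preserves the inequality $\abs{\delta\zeta^u}>\nu\abs{\delta\zeta^c}$, and under this inequality $\abs{\delta\zeta^u}$ grows by a factor of at least $b_2$ per step. Trapped runs are bounded, so $\abs{\delta\zeta^u_{t_0}}\le\nu\abs{\delta\zeta^c_{t_0}}$.

\emph{Eliminating the buffers.} Let $g=(g_\theta,g_M,g_V)$ be a possibly complex left eigenvector of $J$ with eigenvalue $z$, where $\abs z>1$. Applying $gJ=zg$ to vectors with $\delta\theta=0$ gives
\[
(z-\beta_1)g_M(\delta M)=-\eta\beta_1g_\theta(\delta M/d),\qquad
(z-\beta_2)g_V(\delta V)=-\eta\lambda\beta_2g_\theta(\theta^*\chi\,\delta V).
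\]
By the Cauchy--Schwarz inequality, the gradient of a weight reading unit $j$ is at most $C\sigma_j$ in absolute value. Since $F(\theta^*)=0$, the same holds for the weight itself, so $\norm{\theta^*\chi}\le C$. Hence $\norm{g_M}+\norm{g_V}\le C\eta\norm{g_\theta}$, with $C$ independent of the fixed point. In particular we can normalize $\norm{g_\theta}=1$.

Since $g(\delta\zeta)=g(\delta\zeta^u)$, Lemma~\ref{lem:two} now gives
\[
\abs{g_\theta(\delta\theta_{t_0})}\le(C\eta+C'\nu)\norm{\delta\theta_{t_0}}\le\tfrac14\norm{\delta\theta_{t_0}} .
\]
For the last inequality we choose first $\eta_0$, uniformly over fixed points, and then $\nu$. The real or the imaginary part of $g_\theta$ has norm at least $\frac12$. So there is a real unit vector $e$ with $\abs{\ip{e,\delta\theta_{t_0}}}\le\frac12\norm{\delta\theta_{t_0}}$ for all pairs of trapped runs. Their points $\theta_{t_0}$ therefore lie on a Lipschitz graph over $e^\perp$, which is a null set. By Lemma~\ref{lem:two}, $\theta_0$ is a Lipschitz function of $\theta_{t_0}$ on trapped runs. So their initial points also form a null set.

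For each final gate pattern, countably many of the balls $\mathcal U$ cover all unstable fixed points in $\cB$. There are countably many choices of $t_0$ and of an eventually constant gate sequence. Every run in the statement is trapped for one of these choices, and the lemma follows.
\end{proof}

Lemmas~\ref{lem:unstable} and~\ref{lem:avoid} together prove Theorem~\ref{thm:main}. \qed

\section{Proof of Corollary~\ref{cor:count}}\label{app:cor}

By Lemma~\ref{lem:levels}(b), the vectors $u_j$ span a space of dimension $r$. Suppose that the variances are not all equal. The neurons below the maximum are not redundant, so their vectors $u_j$ are linearly independent. A neuron of maximal variance has $u_j\ne0$ orthogonal to all of them, by Lemma~\ref{lem:levels}(a). This proves (i).

In the same situation, a neuron $j$ of minimal variance has $v_j<\tr(A)/m$. It is not redundant, so the coordinate vector $e_j$ is orthogonal to $\ker A$. Thus $v_j=e_j\T Ae_j$ is at least the smallest nonzero eigenvalue of $A$. This proves (ii).

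If all later layers are linear, the vectors $\partial\cL/\partial z^{(\ell+1)}(x_i)$ lie in the row space of a single matrix with $K$ rows. So $R$ has rank at most $K$. Each $u_j$ lies in the range of $R$ by~\eqref{eq:fp}, which proves (iii). \qed

\section{Proof of Theorem~\ref{thm:white}}\label{app:white}

We begin with a lemma that transfers descent from the drift to the algorithm. Write $F_t=F(\theta_t)$, and define $\Delta_t$, $e_t$ and $S_t$ by
\[
\Delta_t=\theta_{t+1}-\theta_t=\eta(F_t+e_t),\qquad S_0=0,\qquad S_{t+1}=\rho(S_t+\norm{\Delta_t}).
\]
We also use \emph{warm runs}, which omit the bias correction and start from $M_0=\nabla\cL(\theta_0)$ and $V_0=v(\theta_0)$. Their buffers are again convex combinations with weights at most $\beta_1^k$ and $\beta_2^k$, so~\eqref{eq:memory} holds for them.

\begin{lemma}\label{lem:descent}
Consider an ordinary or warm run of a linear network, with $\theta_0,\dots,\theta_t$ in a ball $\cB$. Then $\norm{e_t}\le CS_t$ and $S_t\le C\eta$. Suppose also that a function $E$ satisfies
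\begin{equation}\label{eq:hyp}
E(\theta_{t+1})-E(\theta_t)\le-c\eta\norm{F_t}^2+C\big(\eta\norm{F_t}\norm{e_t}+\norm{\Delta_t}^2\big).
\end{equation}
If $\eta$ is small enough, then $\Phi_t=E(\theta_t)+S_t^2$ satisfies
\begin{equation}\label{eq:descent}
\Phi_{t+1}-\Phi_t\le-c\big(\eta\norm{F_t}^2+S_t^2\big).
\end{equation}
\end{lemma}
\begin{proof}
Compare the history in~\eqref{eq:memory} with the constant history $(\theta_t,\dots,\theta_t)$. This gives $\norm{e_t}\le C\sum_k\rho^k\norm{\theta_{t-k}-\theta_t}\le CS_t$. Each step has length at most $C\eta$, so $S_t\le C\eta$.

Next, $S_{t+1}\le\rho(1+C\eta)S_t+\eta\norm{F_t}$. For small $\eta$ this implies $S_{t+1}^2\le\rho S_t^2+C\eta^2\norm{F_t}^2$. By Young's inequality, the right side of~\eqref{eq:hyp} is at most $-\frac c2\eta\norm{F_t}^2+C\eta S_t^2$ for small $\eta$. Adding the two bounds gives~\eqref{eq:descent}.
\end{proof}

Under \ref{A3} we have $\sigma_j=\norm{w_j}$ and $D=d_0I$, where $d_0=1+\epsilon$. With $R=-\nabla h(UW)$, the drift is
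\[
F_{w_j}=R\T u_j/d_0-\lambda w_j,\qquad F_{u_j}=Rw_j/d_j-\lambda u_j .
\]

\paragraph{Bound on the iterates.}
Define
\[
I_j=\norm{u_j}^2-2d_0\int_0^{\sigma_j}\frac{y}{y+\epsilon}\,dy .
\]
Its gradient in $w_j$ is $-2d_0w_j/d_j$, which is Lipschitz. The terms containing $R$ cancel in $\ip{\nabla I_j,F}$. Since $2\int_0^{\sigma_j}y/(y+\epsilon)\,dy\ge\sigma_j^2/d_j$, we get
\[
\ip{\nabla I_j,F}=-2\lambda\big(\norm{u_j}^2-d_0\sigma_j^2/d_j\big)\le-2\lambda I_j .
\]
Convexity and $h\ge0$ give $\ip{R,UW}\le h(0)$. Hence $\ip{\nabla\norm W^2,F}\le2h(0)/d_0-2\lambda\norm W^2$.

Choose $\Lambda\ge h(0)/(\lambda d_0)$ that bounds $\norm W^2$ and all $I_j$ on $\cB_0$. The set $\Omega$ on which these functions are at most $\Lambda+1$ is compact, because $\norm{u_j}^2\le I_j+2d_0\sigma_j$. Let $\cB$ be a ball containing $\Omega$ in its interior. While the run is in $\cB$, Taylor's formula and $\norm{e_t}\le C\eta$ give
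\[
I_j(\theta_{t+1})\le(1-2\lambda\eta)I_j(\theta_t)+C\eta^2,\qquad
\norm{W_{t+1}}^2\le(1-2\lambda\eta)\norm{W_t}^2+2\lambda\eta\Lambda+C\eta^2 .
\]
For small $\eta$, induction shows that the run stays in $\Omega$. Moreover $\limsup_tI_j(\theta_t)\le C\eta<2d_0\epsilon$. So for all large $t$,
\begin{equation}\label{eq:region}
\norm{u_j}^2\le2d_0d_j\qquad\text{for every }j .
\end{equation}

\paragraph{A Lyapunov function.}
Define
\[
E(\theta)=h(UW)+\frac\lambda2\sum_j\Big(d_0\norm{w_j}^2+(\sigma_j+\epsilon)\norm{u_j}^2-d_0\int_0^{\sigma_j}\frac{y^2}{y+\epsilon}\,dy\Big).
\]
Regard this formula as an analytic function of independent variables $\theta$ and $\sigma$. At $\sigma_j=\norm{w_j}$, its partial derivatives in $w_j$, $u_j$ and $\sigma_j$ are $-d_0F_{w_j}$, $-d_jF_{u_j}$ and
\[
b_j=\frac\lambda2\Big(\norm{u_j}^2-\frac{d_0\sigma_j^2}{d_j}\Big)=\frac{d_0}{2d_j}\ip{w_j,F_{w_j}}-\frac12\ip{u_j,F_{u_j}} .
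\]
In particular, all of them are bounded by $C\norm F$ on $\cB$. Under~\eqref{eq:region},
\[
\abs{b_j}\norm{F_{w_j}}\le\frac{d_0}2\norm{F_{w_j}}^2+\sqrt{\frac{d_0d_j}2}\,\norm{F_{u_j}}\norm{F_{w_j}}
\le\frac{3d_0}4\norm{F_{w_j}}^2+\frac{d_j}2\norm{F_{u_j}}^2 .
\]
A step changes $\sigma_j$ by at most the norm of the change in $w_j$. Taylor's formula in $(\theta,\sigma)$ therefore gives
\[
E(\theta_{t+1})-E(\theta_t)\le-\eta\sum_j\Big(\frac{d_0}4\norm{F_{w_j}}^2+\frac{d_j}2\norm{F_{u_j}}^2\Big)+C\big(\eta\norm{F_t}\norm{e_t}+\norm{\Delta_t}^2\big).
\]
This is~\eqref{eq:hyp}. So~\eqref{eq:descent} holds whenever $\theta_t$ satisfies~\eqref{eq:region}, and in particular for all large $t$.

\paragraph{Proof of (a).}
The sequence $\Phi_t$ is bounded and eventually nonincreasing. Hence it has a limit $\Phi_\infty$, and $F_t\to0$ and $S_t\to0$. Let $\theta^*$ be a cluster point of the run. Then $F(\theta^*)=0$ and $E(\theta^*)=\Phi_\infty$.

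At each point of $\cB$, the function $E$ has a Fr\'echet subgradient of norm at most $C\norm F$. If all $w_j\ne0$, it is the gradient. If $w_j=0$, then $b_j\ge0$, so the first-order term $b_j\norm{\delta w_j}$ is nonnegative and can be dropped.

We use the following result~\cite[Theorem 3.1]{bdl}. If $E$ is continuous and subanalytic and $0$ is a limiting subgradient at $\theta^*$, then there are $\vartheta\in[0,1)$ and $C'$ such that $\abs{E(\theta)-E(\theta^*)}^\vartheta\le C'\norm p$ for all $\theta$ near $\theta^*$ and all limiting subgradients $p$ at $\theta$. Our $E$ is subanalytic, since it is an analytic function composed with a continuous semialgebraic map. We may take $\vartheta\ge\frac12$.

For large $t$ with $\theta_t$ near $\theta^*$, we obtain $(\Phi_t-\Phi_\infty)^\vartheta\le C'(\norm{F_t}+S_t)$. By~\eqref{eq:descent} and concavity,
\[
(\Phi_t-\Phi_\infty)^{1-\vartheta}-(\Phi_{t+1}-\Phi_\infty)^{1-\vartheta}\ge c'(\norm{F_t}+S_t)\ge c'\norm{\Delta_t}.
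\]
This also holds if $\Phi_t=\Phi_\infty$, since then $F_t$ and $S_t$ vanish. Sum from a late time at which $\theta_t$ is very close to $\theta^*$. The sum shows that the run never leaves the neighborhood and has finite length. So it converges.

\paragraph{Proof of (b).}
By Lemma~\ref{lem:avoid}, it suffices to show that a fixed point $\theta^*\in\Omega$ with unequal variances is unstable. If some $w_j=0$, that neuron is redundant and Lemma~\ref{lem:unstable} applies. Suppose then that all $w_j\ne0$. Both $E$ and $F$ are smooth near $\theta^*$, and $\nabla E(\theta^*)=0$. We first show that $H=\nabla^2E(\theta^*)$ has a negative direction.

Call a neuron \emph{balanced} if $b_j=0$. All neurons are balanced at $\theta^*$. For a balanced neuron, the mass
\[
\mu_j=\norm{u_j}\norm{w_j}=\sigma_j^2\sqrt{d_0/d_j}
\]
has derivative $\sqrt{d_0/d_j}\,(2\sigma_j-\sigma_j^2/(2d_j))>0$ in $\sigma_j$. The contribution of the neuron to the second term of $E$ has derivative $\lambda d_0(2\sigma_j-\sigma_j^2/(2d_j))$. So this contribution is a smooth function $\psi(\mu_j)$, and $\psi'(\mu_j)=\lambda\sqrt{d_0d_j}$ is strictly increasing.

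Take $i,j$ with $d_i<d_j$. By Lemma~\ref{lem:levels} and~\eqref{eq:fp}, $u_i\perp u_j$ and $\ip{w_i,w_j}=u_i\T Qu_j/d_0=0$. For $k\in\{i,j\}$, write $u_kw_k\T=p_kq_k\T$ with $p_k=\sqrt{\mu_k}\,u_k/\norm{u_k}$ and $q_k=\sqrt{\mu_k}\,w_k/\norm{w_k}$. Replace $(p_i,p_j)$ by
\[
(p_i\cos\alpha+p_j\sin\alpha,\ -p_i\sin\alpha+p_j\cos\alpha),
\]
do the same to $(q_i,q_j)$, and rescale each new pair to a balanced neuron with the same outer product. This gives a smooth curve through $\theta^*$ on which $UW$ is constant. The two masses become $\mu_i+(\mu_j-\mu_i)\sin^2\alpha$ and $\mu_j-(\mu_j-\mu_i)\sin^2\alpha$. So $E$ changes by
\[
-(\mu_j-\mu_i)\big(\psi'(\mu_j)-\psi'(\mu_i)\big)\alpha^2+O(\alpha^4),
\]
and the tangent $y_0$ of the curve satisfies $y_0\T Hy_0<0$.

Now start a warm run at $\theta^*+sy_0$. For fixed $t$ we have $\theta_t=\theta^*+sy_t+O(s^2)$, where $y_t$ is the $\theta$ component of $J^t(y_0,\nabla^2\cL\,y_0,v'(\theta^*)y_0)$. Also $S_t/s$ has a limit $\bar S_t$ as $s\downarrow0$. Condition~\eqref{eq:region} holds strictly at $\theta^*$, so~\eqref{eq:descent} applies for small $s$. Divide it by $s^2$ and let $s\downarrow0$. For $\bar\Phi_t=\frac12y_t\T Hy_t+\bar S_t^2$ we get
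\[
\bar\Phi_{t+1}-\bar\Phi_t\le-c\big(\eta\norm{F'(\theta^*)y_t}^2+\bar S_t^2\big)\le-c'\abs{\bar\Phi_t}.
\]
The last step uses $\abs{y\T Hy}\le C'\norm{Hy}^2$, which holds for any fixed symmetric matrix, and $\norm{Hy}\le C\norm{F'(\theta^*)y}$, which follows from $\norm{\nabla E}\le C\norm F$. Since $\bar\Phi_0<0$, the quantity $-\bar\Phi_t$ grows exponentially. As $-\bar\Phi_t\le C'\norm{y_t}^2$, the spectral radius of $J$ exceeds one.

\paragraph{Proof of (c).}
For almost every $\theta_0$ the limit is not unstable, and all $d_j$ equal $\bar d=\sqrt{\bar v}+\epsilon$. The $u_j$ lie in the range of $R$, whose dimension is less than $m$. So some neuron is redundant, and~\eqref{eq:level} gives $\norm R_{\rm op}\le\tau$, where $\tau=\lambda\sqrt{d_0\bar d}$. By~\eqref{eq:fp},
\[
\lambda d_0m\bar v=\ip{R,Z}\le\tau\norm Z_*\le\tau\sum_j\mu_j=\tau m\bar v\sqrt{d_0/\bar d}=\lambda d_0m\bar v .
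\]
Equality holds throughout. So $-\nabla h(Z)=R$ is a subgradient of $\tau\norm\cdot_*$ at $Z$, and both conditions in~\eqref{eq:limit} follow.

Finally, suppose that $(\bar v_1,Z_1)$ and $(\bar v_2,Z_2)$ satisfy~\eqref{eq:limit} with $\bar v_1<\bar v_2$. Then $\tau_1<\tau_2$, and adding the two optimality inequalities gives $\norm{Z_2}_*\le\norm{Z_1}_*$. The second condition in~\eqref{eq:limit} gives the opposite strict inequality. Hence $\bar v$ is unique. \qed

\section{Proofs of Theorem~\ref{thm:sharp} and Proposition~\ref{prop:deep}}\label{app:sharp}

The networks in this appendix have no biases, and the loss is half the mean squared error. A matrix is \emph{Hurwitz} if all its eigenvalues have negative real part.

\begin{lemma}\label{lem:local}
Let $\theta^*$ be a fixed point of a linear network at which all variances are positive and $F'(\theta^*)$ is Hurwitz. For small $\eta$, every run starting near $\theta^*$ converges to it.
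\end{lemma}
\begin{proof}
By Lyapunov's theorem, there is a positive definite quadratic form $E$ in $\theta-\theta^*$ with $\ip{\nabla E,F}\le-c\norm{\theta-\theta^*}^2$ on a small ball around $\theta^*$. On that ball, $\norm F$, $\norm{\nabla E}$ and $\norm{\theta-\theta^*}$ are comparable, so~\eqref{eq:hyp} holds. By~\eqref{eq:descent} and induction, $E(\theta_t)\le\Phi_t\le E(\theta_0)$. So a run starting close enough stays in the ball, and $F_t\to0$.
\end{proof}

Both constructions involve the matrices
\begin{equation}\label{eq:block}
B(p,\kappa)=\begin{pmatrix}-\lambda-\kappa&\lambda-\kappa\\ \lambda(1-p)-\kappa&-\lambda-\kappa\end{pmatrix},\qquad 0<p<1,\quad\kappa\ge0 .
\end{equation}
They are Hurwitz, since the trace is negative and the determinant is $p\lambda^2+(4-p)\lambda\kappa>0$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take $K$ training inputs along the coordinate axes, with second moment matrix $\diag(s_k^2)$. Replace $w_j$ by $D^{1/2}w_j$ and $x$ by $D^{-1/2}x$. In these coordinates,
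\[
F_{w_j}=R\T u_j-\lambda w_j,\qquad F_{u_j}=Rw_j/d_j-\lambda u_j,\qquad v_j=w_j\T\Sigma w_j,\qquad R=P-Z\Sigma .
\]
Here $Z=UW$. The matrix $\Sigma=\diag(s_k^2/(s_k+\epsilon))$ can be any positive diagonal matrix, and the labels can be chosen to make $P$ any matrix.

For $k<K$, let group $k$ consist of neuron $k$ alone, and let group $K$ contain the remaining neurons. Write $n_k$ for the size of group $k$ and $\bar d_k=\sqrt{\bar v_k}+\epsilon$. Fix any $\mu_1>\dots>\mu_K>0$. For $j$ in group $k$, set
\[
u_j=\Big(\frac{\mu_k}{n_k\sqrt{\bar d_k}}\Big)^{1/2}e_k,\qquad w_j=\sqrt{\bar d_k}\,u_j .
\]
Choose $\Sigma$ so that these neurons have variance $\bar v_k$, and choose $P$ so that $R=\lambda\diag(\sqrt{\bar d_k})$. This is a fixed point with $Z=\diag(\mu_k)$. Neither the point nor $\Sigma$ depends on $\lambda$.

Call coordinate $k$ of a neuron \emph{own} if the neuron is in group $k$, and \emph{cross} otherwise. To first order, own coordinates change only the variances and the diagonal of $Z$. Cross coordinates change only the off-diagonal entries of $Z$. A change of variance moves $F_{u_j}$ along $u_j$. So $F'$ is block diagonal with respect to this splitting.

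\emph{Own coordinates.} Use the relative changes of $w_j$ and $u_j$ as variables, and put $p_k=\sqrt{\bar v_k}/\bar d_k$. On changes that are constant over group $k$, the matrix $F'$ acts as $B(p_k,\Sigma_{kk}\mu_k/\sqrt{\bar d_k})$. On changes that sum to zero over the group, it acts as copies of $B(p_k,0)$. So this block is Hurwitz.

\emph{Cross coordinates.} Here $-F'$ is a positive diagonal matrix times the matrix of the quadratic form
\[
\norm{\delta Z\,\Sigma^{1/2}}^2+\lambda G,\qquad
G=\sum_{(j,k)\ \rm cross}\Big(\delta w_{jk}^2+d_j\,\delta u_{jk}^2-2\sqrt{\bar d_k}\,\delta w_{jk}\,\delta u_{jk}\Big),
\]
where $\delta Z=\delta U\,W+U\,\delta W$. It suffices to show that $G$ is positive definite on the subspace $\delta Z=0$. The whole form is then positive definite for small $\lambda$, by compactness of the unit sphere, and the block is Hurwitz.

Both $G$ and $\delta Z$ are invariant under orthogonal changes of basis within group $K$. So we may replace that group by one nonzero neuron and $n_K-1$ zero neurons, keeping the coefficient $d_j=\bar d_K$ in $G$. The zero neurons do not affect $\delta Z$, and their terms in $G$ are positive definite because $\bar d_K>\bar d_k$ for $k<K$.

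There remains one neuron for each $k$, with $\norm{u_k}^2=r_k=\mu_k/\sqrt{\bar d_k}$. The form and the constraint split over pairs $i<k$. For such a pair, $\delta Z=0$ means
\[
\delta w_k=\alpha w_i,\quad\delta u_i=-\alpha u_k,\quad\delta w_i=\alpha'w_k,\quad\delta u_k=-\alpha'u_i ,
\]
and the corresponding part of $G$ is
\[
(r_i+r_k)(\bar d_i\alpha^2+\bar d_k\alpha'^2)+2(\bar d_ir_i+\bar d_kr_k)\alpha\alpha' .
\]
This is positive definite, because
\[
\sqrt{\bar d_i\bar d_k}\,(r_i+r_k)-\bar d_ir_i-\bar d_kr_k=\Big(\sqrt{\bar d_k}-\sqrt{\bar d_i}\Big)(\mu_i-\mu_k)>0 .
\]
Thus $F'$ is Hurwitz for small $\lambda$, and Lemma~\ref{lem:local} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:deep}]
Put $\bar d=\sqrt{\bar v}+\epsilon$, $p=\sqrt{\bar v}/\bar d$ and $f=\sqrt{m\bar v}$. Use one training example $(x,y)$, where $x>0$ solves $x^2/(x+\epsilon)=f^2/\bar d$ and $y=f+\lambda\bar d/f$. With $\mathbf 1\in\R^m$ the vector of ones, set
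\[
\Theta^{(1)}=\frac{\sqrt{\bar v}}x\mathbf 1,\qquad\Theta^{(\ell)}=\frac1m\mathbf 1\mathbf 1\T\quad(1<\ell<L),\qquad\Theta^{(L)}=\frac1{\sqrt m}\mathbf 1\T .
\]
All hidden variances are $\bar v$, and the output is $f$. We have $-\nabla_{\Theta^{(\ell)}}\cL=(y-f)f\,\Theta^{(\ell)}/\norm{\Theta^{(\ell)}}^2$. In every layer, $\norm{\Theta^{(\ell)}}^2$ times the denominator in $F$ equals $\bar d$. So this is a fixed point. The tangent space is the direct sum of three kinds of subspaces, each invariant under $F'$.

First, rescalings $\delta\Theta^{(\ell)}=\alpha_\ell\Theta^{(\ell)}$ of whole layers are mapped by
\[
\alpha_\ell\mapsto\lambda\Big[\Big(1-\frac{f^2}{\lambda\bar d}\Big)\sum_k\alpha_k-2\alpha_\ell-p\sum_{k<\ell}\alpha_k\Big].
\]
Since $f^2\ge\lambda\bar d$, the inner product of this image with $\alpha$ is at most $-\lambda(2-p/2)\norm\alpha^2$. So this block is Hurwitz.

Second, consider rescalings of the incoming and of the outgoing weights of the neurons in one hidden layer, each with coefficients that sum to zero. They leave the product of the two adjacent matrices unchanged to first order, and $F'$ acts on them as copies of $B(p,0)$.

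Third, a change of a middle matrix with zero row sums and zero column sums affects neither the forward nor the backward pass. On these changes $F'$ acts as $-\lambda$.

Hence $F'$ is Hurwitz, and Lemma~\ref{lem:local} applies.
\end{proof}

\end{document}
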